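# A Short Proof of the Loss Bound for Distribution-Aware Online Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the relative loss bound for the Passive-Aggressive Mahalanobis (PAM) algorithm of Nguyen, Chang, and Hui. The proof expands one square and telescopes, and it yields a stronger inequality. The published statement needs a correction of one index. If its covariance matrix is the one held at the start of each round, we obtain the bound with its original constant and no added hypothesis. If it is the updated matrix, as the notation literally says, two examples suffice to refute it. The two accompanying soft margin bounds each lack a factor of 2, and we determine exactly the aggressiveness parameters for which they hold once it is restored.

## 1 Introduction

An online classifier must predict each label before seeing it, and its guarantees therefore concern the loss accumulated while it learns. The Passive-Aggressive (PA) algorithm [Crammer *et al.*, 2006] responds to a loss by moving to the nearest weight vector with margin 1 on the current example. PAM [Nguyen *et al.*, 2011] measures nearness in a Mahalanobis distance built from earlier examples. Its main guarantee, Theorem 1 of that paper, bounds the cumulative squared hinge loss on separable data in terms of the norm of a separator and a data spectral term. The theorem was published without proof.

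We prove it by expanding the distance to the separator around the *new* weight vector. The margin of that vector is exactly 1, and this single fact gives both the sign of the cross term and the cost of changing the metric.

One qualification is necessary. The published bound contains the factor $\max_t \mathbf{x}_t^T\Sigma_t\mathbf{x}_t$, and the paper uses $\Sigma_t$ in two senses. In its account of Confidence-Weighted (CW) learning, $\Sigma_t$ is the matrix before round $t$. In its definition of PAM, it is the matrix after round $t$. We prove the theorem in full in the first sense. In the second sense, which is the literal one, the theorem is false (Proposition 1), and Corollary 1 gives a valid replacement.

## 2 Related Work

We know of no published proof or correction of the PAM bounds. The closest argument is that of [Crammer *et al.*, 2006], which telescopes the squared Euclidean distance to a comparator in a general lemma and derives the PA bounds from it. Our potential is the Mahalanobis version of theirs. The underlying fact, that projection onto a half-space brings a point closer to every member of that half-space, goes back at least to [Motzkin and Schoenberg, 1954]. It is studied for changing metrics in [Combettes and Vũ, 2013]. Telescoping a distance whose matrix grows by rank-one terms is familiar from the Online Newton Step [Hazan *et al.*, 2007]. We claim no novelty for these tools.

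The data spectral term comes from the Second-order Perceptron [Cesa-Bianchi *et al.*, 2005] and also appears in the bound for AROW [Crammer *et al.*, 2009]. Those analyses track the norm of the weight vector and its correlation with the comparator, join the two by the Cauchy-Schwarz inequality, and finish with a determinant estimate. Orabona *et al.* [2015] recover both bounds through Fenchel duality. These results concern other update rules and do not contain the PAM bound. Our proof of that bound needs none of these steps, no matrix inversion formula, and no auxiliary lemma.

## 3 Passive-Aggressive Mahalanobis

### 3.1 Online Learning

The learner receives examples $(\mathbf{x}_t,y_t)\in\mathbb{R}^n\times\{-1,+1\}$ for $t=1,\dots,M$. On round $t$ it predicts $\operatorname{sign}(\mathbf{w}_t\cdot\mathbf{x}_t)$, with any fixed rule for ties, and suffers the loss

$$\ell_t=\max\{0,\,1-y_t(\mathbf{w}_t\cdot\mathbf{x}_t)\}.$$

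Let $U=\{t:\ell_t>0\}$ be the set of update rounds, and let $\mathbf{X}_U$ have columns $\mathbf{x}_t$, $t\in U$. A comparator $\mathbf{u}\in\mathbb{R}^n$ has margins $m_t=y_t(\mathbf{u}\cdot\mathbf{x}_t)$ and losses $\ell_t^*=\max\{0,1-m_t\}$. We write

$$B=\|\mathbf{u}\|^2+\mathbf{u}^T\mathbf{X}_U\mathbf{X}_U^T\mathbf{u}=\|\mathbf{u}\|^2+\sum_{t\in U}m_t^2 .$$

### 3.2 Hard and Soft Margin PAM

The three algorithms start from $\mathbf{w}_1=\mathbf{0}$ and $\Sigma_0=I$. They change nothing on rounds outside $U$, and for $t\in U$ they set

$$\mathbf{w}_{t+1}=\mathbf{w}_t+\tau_ty_t\Sigma_{t-1}\mathbf{x}_t,\qquad \Sigma_t^{-1}=\Sigma_{t-1}^{-1}+\mathbf{x}_t\mathbf{x}_t^T. \tag{1}$$

In particular, $0\prec\Sigma_t\preceq I$. Put $v_t=\mathbf{x}_t^T\Sigma_{t-1}\mathbf{x}_t$, and let $\rho=1/(2C)$, where $C>0$ is the aggressiveness parameter. The step sizes are

$$\tau_t=\frac{\ell_t}{v_t}\ \ \text{(PAM)},\qquad \tau_t=\min\Big\{C,\frac{\ell_t}{v_t}\Big\}\ \ \text{(PAM-I)},\qquad \tau_t=\frac{\ell_t}{v_t+\rho}\ \ \text{(PAM-II)}.$$

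An update raises the margin on the current example from $1-\ell_t$ to $1-\ell_t+\tau_tv_t$. For PAM, the new margin is 1.

### 3.3 Covariance Matrix Indexing

The two readings of the published factor are

$$V=\max_{t\in U}\mathbf{x}_t^T\Sigma_{t-1}\mathbf{x}_t\qquad\text{and}\qquad Q=\max_{t\in U}\mathbf{x}_t^T\Sigma_t\mathbf{x}_t .$$

Taking the maxima over all rounds would only weaken the bounds $VB$ and $QB$, and would not affect our counterexamples. With $S$ standing for $V$ or $Q$, Theorems 1–3 of [Nguyen *et al.*, 2011] assert

$$\sum_t\ell_t^2\le SB\qquad\text{(PAM, when all }\ell_t^*=0), \tag{2}$$

$$\#\text{mistakes}\le\max\{S,1/C\}\Big(B+C\sum_t\ell_t^*\Big)\qquad\text{(PAM-I)}, \tag{3}$$

$$\sum_t\ell_t^2\le(S+\rho)\Big(\|\mathbf{u}\|^2+\frac{2}{1+\rho}\sum_{t\in U}m_t^2+C\sum_t(\ell_t^*)^2\Big)\qquad\text{(PAM-II)}. \tag{4}$$

### 3.4 PAM Error Analysis

We begin with the main result, which contains (2) for $S=V$.

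**Theorem 1 (Relative Loss Bound)** *For any sequence of examples and any $\mathbf{u}$ with $\ell_t^*=0$ for all $t$, PAM satisfies*

$$\sum_{t\in U}\frac{\ell_t^2}{v_t}\le\|\mathbf{u}\|^2+\sum_{t\in U}(m_t-1)^2. \tag{5}$$

*Consequently,*

$$\sum_t\ell_t^2\;\le\;V(B-|U|)\;\le\;\big(\|\mathbf{u}\|^2+\mathbf{u}^T\mathbf{X}_U\mathbf{X}_U^T\mathbf{u}\big)\max_t\mathbf{x}_t^T\Sigma_{t-1}\mathbf{x}_t. \tag{6}$$

*Proof.* The hypothesis says $m_t\ge1$, so $\mathbf{x}_t\neq\mathbf{0}$ and $v_t>0$. Put

$$\mathbf{e}_t=\mathbf{u}-\mathbf{w}_{t+1},\qquad D_t=\mathbf{e}_t^T\Sigma_t^{-1}\mathbf{e}_t,\qquad r_t=y_t(\mathbf{e}_t\cdot\mathbf{x}_t).$$

For $t\in U$ we have $\mathbf{e}_{t-1}=\mathbf{e}_t+\tau_ty_t\Sigma_{t-1}\mathbf{x}_t$ and $\mathbf{e}_t^T\Sigma_{t-1}^{-1}\mathbf{e}_t=D_t-r_t^2$ by (1). Expanding the square $D_{t-1}$ gives

$$D_{t-1}=D_t-r_t^2+2\tau_tr_t+\tau_t^2v_t. \tag{7}$$

The new margin is 1, so $r_t=m_t-1\ge0$. Dropping $2\tau_tr_t$ leaves

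$$\ell_t^2/v_t\le D_{t-1}-D_t+(m_t-1)^2 .$$

Summing over $U$ gives (5), because $D_t=D_{t-1}$ outside $U$, $D_0=\|\mathbf{u}\|^2$, and $D_M\ge0$. Then (6) follows from $v_t\le V$ and $(m_t-1)^2\le m_t^2-1$. ∎

Equality holds in (5) when the instances are pairwise orthogonal and $\mathbf{u}=\sum_ty_t\mathbf{x}_t/\|\mathbf{x}_t\|^2$.

This completes the proof of the main bound. The rest of the paper treats the reading $S=Q$ and the soft margin algorithms.

**Corollary 1 (Bound with the Updated Covariance)** *Under the hypothesis of Theorem 1,*

$$\sum_t\min\{1,\ell_t^2\}\;\le\;(1-Q)\sum_t\ell_t^2+Q|U|\;\le\;QB .$$

*Thus $QB$ always bounds the number of mistakes, and (2) holds with $S=Q$ whenever $\sum_t\ell_t^2\le|U|$.*

*Proof.* For $t\in U$, (1) gives $\Sigma_t^{-1}\Sigma_{t-1}\mathbf{x}_t=(1+v_t)\mathbf{x}_t$. Hence $\mathbf{x}_t^T\Sigma_t\mathbf{x}_t=v_t/(1+v_t)$, and

$$Q=V/(1+V)<1. \tag{8}$$

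Multiplying the first inequality of (6) by $1-Q$ gives the inequality on the right. The one on the left holds because $\sum_t\min\{1,\ell_t^2\}$ is at most both $\sum_t\ell_t^2$ and $|U|$. Finally, every mistake has $\ell_t\ge1$. ∎

For the soft margin algorithms we give the comparator's loss the coefficient $2C$, as in the PA bounds of [Crammer *et al.*, 2006]. Section 4 shows that the coefficient $C$ fails and that neither range of $C$ below can be enlarged.

**Theorem 2 (PAM-I Mistake Bound)** *Let $C\le1$ and $S\in\{V,Q\}$. For any sequence of examples and any $\mathbf{u}$, the number of mistakes of PAM-I is at most*

$$\max\{S,1/C\}\Big(B+2C\sum_t\ell_t^*\Big).$$

*Proof.* Every mistake lies in $U$, and $m_t^2+2\ell_t^*\ge1+(m_t-1)^2\ge1$. Therefore

$$|U|\le B+2\sum_t\ell_t^*\le \frac1C\Big(B+2C\sum_t\ell_t^*\Big).\qquad ∎$$

This argument never uses the weight update, so the bound reflects no particular merit of PAM-I.

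**Theorem 3 (PAM-II Loss Bound)** *Let $C\ge1/2$. For any sequence of examples and any $\mathbf{u}$, PAM-II satisfies*

$$\sum_t\ell_t^2\le(V+\rho)\Big(B+2C\sum_t(\ell_t^*)^2\Big).$$

The spectral term has coefficient 1 here, which is at most the coefficient $2/(1+\rho)$ in (4).

*Proof.* Identity (7) holds for any step size and any $\mathbf{u}$. Let $t\in U$ and $a_t=m_t-1$. The new margin is $1-\rho\tau_t$, so $r_t=a_t+\rho\tau_t$. This gives $2\tau_tr_t=\rho\tau_t^2+2C(r_t^2-a_t^2)$, and (7) becomes

$$\frac{\ell_t^2}{v_t+\rho}=D_{t-1}-D_t+\big[\,2Ca_t^2-(2C-1)r_t^2\,\big]. \tag{9}$$

This identity is valid for every $C>0$. We now use $2C\ge1$. If $a_t<0$, the bracket is at most $2Ca_t^2=2C(\ell_t^*)^2$. If $a_t\ge0$, then $r_t\ge a_t$, and the bracket is at most $a_t^2\le m_t^2$. Sum over $U$ as before. ∎

## 4 Evaluation of the Bounds

We now show by explicit sequences that the changes made in Section 3.4 are needed.

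### 4.1 The Covariance Index

**Proposition 1** *Bound (2) with $S=Q$ is false, even after multiplication by any absolute constant. For every $R>0$, the bound as stated also fails on a sequence whose instances all have norm $R$.*

*Proof.* Take both labels to be $+1$, and for $K\ge1$ let

$$\mathbf{x}_1=(1,0),\qquad\mathbf{x}_2=(-K,K+1),\qquad\mathbf{u}=(1,1).$$

Then $m_1=m_2=1$ and $B=4$, so $QB<4$ by (8). However, $\mathbf{w}_2=(1,0)$, so $\ell_1^2+\ell_2^2=1+(1+K)^2$. This is at least 5 and is unbounded in $K$.

For the second claim keep the labels, put $\delta=R^2/(1+R^2)$, and let

$$\mathbf{x}_1=R(1,0),\qquad\mathbf{x}_2=R\big(-\delta,\sqrt{1-\delta^2}\big),\qquad\mathbf{u}=(\mathbf{x}_1+\mathbf{x}_2)/\delta .$$

Since $R^2(1-\delta)=\delta$, we have $m_1=m_2=1$ and $\|\mathbf{u}\|^2=2/\delta$. Also $V=R^2$, so $Q=\delta$ and $QB=2+2\delta$. The losses are $1$ and $1+\delta$, and their squares sum to $2+2\delta+\delta^2$. ∎

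The first sequence also rules out replacing $V$ by $Q$ in Theorem 3. On it, PAM-II has $\ell_2=1+K/(1+\rho)$, while the right-hand side would stay bounded.

### 4.2 The Comparator's Loss

**Proposition 2** *Bounds (3) and (4) are false for both $S=V$ and $S=Q$.*

*Proof.* Take $n=M=1$ and $x_1=1/2$, with a label $y_1$ different from the first prediction. There is one mistake, $\ell_1=1$, and $S\le1/4$. For $C=4$ and $u=y_1$, the right-hand side of (3) is $\frac14(\frac54+2)=\frac{13}{16}$. For $C=1$ and $u=0$, the right-hand side of (4) is at most $\frac34$. ∎

### 4.3 The Aggressiveness Parameter

Both constructions below have $n=1$. We fix $C$ and let the integer $k$ grow, so implied constants may depend on $C$.

**Proposition 3** *The conclusion of Theorem 2 fails for every $C>1$.*

*Proof.* Let $b=C^{-1/2}$. Present $k^2$ copies of $(b/k,-1)$, followed by $k^3$ copies of $(b,+1)$. Then $S\le b^2=1/C$.

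In the first phase $\Sigma_t^{-1}\le1+b^2\le2$, so $Cv_t\ge1/(2k^2)$. Each update either brings the margin to 1, where it stays, or raises it by at least $1/(2k^2)$. The phase therefore ends with margin at least $1/2$, and the second phase begins with margin at most $-k/2$.

After $j-1$ updates in the second phase, $v_t\le b^2/(1+(j-1)b^2)\le1/j$. The $j$th update thus raises the margin by at most $C/j$. The total rise is at most $C(1+3\ln k)$, which is less than $k/2$ for large $k$. All $k^3$ rounds of this phase are then mistakes.

For $u=1/b$ we have $B\le C+1+k^3$ and $\sum_t\ell_t^*=k^2+k$. The claimed bound is at most $k^3/C+O(k^2)$, which is less than $k^3$ for large $k$. ∎

**Proposition 4** *The conclusion of Theorem 3 fails for every $C<1/2$, whatever coefficient is given to the spectral term.*

*Proof.* Here $\rho>1$. Take $u=0$ and $x_t=k^{-1/2}$ throughout. Use the label $+1$ for $k$ rounds, and then the label $-1$ until the first round $M$ with $w_{M+1}\le0$.

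An update divides the loss on the current example by $1+v_t/\rho$. Hence every round is an update, and $v_t=1/(k+t-1)$. The second phase starts with a loss in $(1,2)$ and stops once that loss has fallen to 1 or below. Over rounds $i+1,\dots,j$ of one phase, the loss is divided by

$$\prod_{t=i+1}^{j}\Big(1+\frac{v_t}{\rho}\Big)\ge1+\frac1\rho\ln\frac{k+j}{k+i}.$$

Taking $i=k$ shows that $M\le\lceil2e^\rho k\rceil$. Taking $i=0$ shows that, for $k/2\le j\le k$, the new margin $-r_j$ is at least a positive constant. Thus $\sum_tr_t^2=\Omega(k)$.

The last update takes the margin from a negative to a nonnegative value, in a step of size $\tau_Mv_M\le2/k$. So $|r_M|\le2/k$, and $D_M=(k+M)r_M^2=O(1/k)$. Now sum (9), using $a_t=-1$ and $D_0=0$, and multiply by $\rho$:

$$\sum_t\ell_t^2\ge\rho\sum_t\frac{\ell_t^2}{v_t+\rho}=M+(\rho-1)\sum_tr_t^2-\rho D_M=M+\Omega(k).$$

The claimed bound is only $(1/k+\rho)M/\rho=M+O(1)$. ∎

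## 5 Conclusion

With the covariance taken at the start of each round, the relative loss bound of PAM follows from the single expansion (7). The same proof improves the spectral term from $\sum_{t\in U}m_t^2$ to $\sum_{t\in U}(m_t-1)^2$. With the updated covariance, the published expression bounds the number of mistakes but not, in general, the squared loss. Once the index and the coefficient $2C$ are corrected, the PAM-I bound holds for all sequences exactly when $C\le1$, and the PAM-II bound exactly when $C\ge1/2$.
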